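# The Cost of Reading a Random Sample Out of Order

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Vitter's Algorithm D produces a sorted random sample of $n$ records out of $N$ in constant average time per record and constant space. His paper closes by asking whether the $k$th record of the sample can also be generated in constant time. For a single $k$, this is known to be possible. We show that it is impossible in general when $m \le n$ values of $k$ arrive online, in arbitrary order, and all refer to the same sample. For $N \ge 2n$ and every word length that can hold a record index, we determine the optimum average number of memory probes per request up to a constant factor. With words of $O(\log n)$ bits and $n^{\gamma} \le m \le n^{1-\gamma}$, for fixed $\gamma>0$, it is $\Theta(\log\log n)$. The lower bound allows unlimited space, an ideal re-seedable random number generator, and any fixed statistical error below 1. It is proved by turning two copies of a sampler into a data structure for predecessor search. We also show that, in the same range and for error at most $1/10$, space smaller than $m$ by a suitable polylogarithmic factor raises the cost to $\Omega(\log n/\log\log n)$.

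## 1. INTRODUCTION

Let $R_1 < \cdots < R_n$ be the indices of $n$ records chosen at random without replacement from a file of $N$ records. Some applications inspect only a small part of this sequence, and they decide which part as they go. A simulation may run binary searches in a sample that is too large to store. In order-preserving encryption, the ideal cipher is the map $k \mapsto R_k$, evaluated at whichever plaintexts arrive [3].

Vitter's Algorithm D [19] generates $R_1, R_2, \ldots$ in that order, in constant average time apiece and constant space. Section 8 of his paper raises the problem of reaching $R_k$ directly in constant average time. One such jump can be made with a beta variate and a binomial variate (see [16]), and so can each jump in an increasing sequence. This paper asks what happens when the requests come in any order and each must be answered before the next is seen.

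The obvious method remembers its answers. Given a new rank $k$, it finds the nearest known ranks on the two sides and generates $R_k$ conditionally on their values. Finding those neighbors is a *predecessor search*. It is not clear, however, that a sampler needs them. It chooses its own data, and it is never asked to name a neighbor. The distribution of its answers does not even depend on which other ranks were requested earlier. Indeed, the similar request "is record $i$ in the sample?" can be served in any order in constant average time, using a hash table and the selection rule of Algorithm S in [19].

We measure performance by the number of $w$-bit words read or written per request, on the average. Computation and fresh random variates are free. Our lower bounds therefore do not depend on which arithmetic operations are available.

The main result is that the predecessor search cannot be avoided. Write $\lg x = \lceil \log_2(x+2)\rceil$, $A=\lg(\lg n/\lg w)$, and $B = \lg m/\lg w$. For $N \ge 2n$, $m \le n$, and $2^w>N+1$, the optimum cost per request over $m$ requests is within a constant factor of

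$$P(m,n,w) = 1+\min\left\{ B,\;\; \lg\frac{\lg (n/m)}{\lg w},\;\; \frac{A}{\lg (A/\lg B)}\right\}. \tag{1-1}$$

An exact sampler achieves this cost. No sampler improves on it by more than a constant factor, even if its answers may be at any fixed total variation distance $\varepsilon<1$ from the correct distribution. In particular, *constant cost is possible if and only if $\min\{m, n/m\} \le w^{O(1)}$.* The upper bound combines known tools. Our contribution is the reduction in the opposite direction, which lets us apply the predecessor lower bound of Pătraşcu and Thorup [11, 12].

Section 2 defines the model. Section 3 gives the sampler, Algorithm E. The reduction, Algorithm F, is presented in Section 4 and analyzed in Section 5. Section 6 shows that the constant space of Algorithm D must also be given up if the optimum time is to be reached. Related work is discussed in Section 7. Table I summarizes the most important case.

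**TABLE I: Average probes per request, for $N\ge 2n$, $w=O(\log n)$, $n^{\gamma}\le m\le n^{1-\gamma}$, and error $1/10$**

| Order of requests | Space in words | Probes | Source |
|---|---|---|---|
| Increasing | $O(1)$ | $\Theta(1)$ | [16, 19] |
| Arbitrary | Unlimited; $O(m)$ suffices | $\Theta(\log\log n)$ | Theorems 1 and 3 |
| Arbitrary | At most $m/w^8$ | $\Omega(\log n/\log\log n)$ | Theorem 4 |

## 2. SAMPLERS AND SAMPLES

Throughout, $n\ge2$, $N \ge 2n$, $1\le m \le n$, and $2^w>N+1$. We put $R_0=0$, $R_{n+1}=N+1$, $\lambda=N/n$, and $r=\lfloor n/2\rfloor$.

### 2.1 The Model

A *sampler* receives $m$ requests from $\{1,\ldots,n\}$, one at a time, and answers each with a $w$-bit integer. It has three resources:

- a *memory* of $w$-bit words, whose initial contents are any fixed function of $n,N,m,w$;
- a read-only *seed table* of independent uniform $w$-bit words, which models a random number generator that can be re-seeded at will;
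- an unlimited supply of fresh random variates.

Addresses have $O(w)$ bits. A *probe* is an access to one word of the memory or the seed table. Between requests the sampler retains only its memory and the number of requests served. Any set-up work is charged to the first request.

The sampler has *cost* $t\ge1$ if, for every fixed sequence $k_1,\ldots,k_m$, the expected total number of probes is at most $tm$. It has *error* $\varepsilon$ if, for every such sequence, its answers are within total variation distance $\varepsilon$ of $(R_{k_1},\ldots,R_{k_m})$. Both guarantees carry over to shorter sequences and to sequences drawn independently of the sampler's randomness. Our lower bounds use only such sequences.

### 2.2 The Fluctuations of a Sample

Let $T_k$ be the time of the $k$th success in independent trials with success probability $p=1/\lambda$, and let $T_0=0$. This sequence has independent increments, and the next lemma allows us to use it in place of the first half of the sample.

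**LEMMA 1.** *For every set $\mathcal E$,*
$$\text{Prob}\{(R_1,\ldots,R_r)\in \mathcal E\}\le 3\,\text{Prob}\{(T_1,\ldots,T_r)\in \mathcal E\}.$$
*For $d \ge 1$, the increment $T_{k+d}-T_k$ has mean $\lambda d$ and variance at most $\lambda^2 d$, and it takes no value with probability greater than $1/(\lambda\sqrt d)$.*

**PROOF.** Let $b(j,i)=\binom ji p^i(1-p)^{j-i}$. We use the following form of Stirling's formula [8, Chapter 10], valid for $0<i<j$:

$$\sqrt{\frac{j}{8i(j-i)}}\le \binom ji\Big(\frac ij\Big)^i\Big(1-\frac ij\Big)^{j-i}\le\sqrt{\frac{j}{2\pi i(j-i)}}.$$

It gives $b(N,n)\ge 1/\sqrt{8n}$. For fixed $i\ge1$, the quantity $b(j,i)$ is largest at $j=\lfloor \lambda i\rfloor\ge 2i$, and replacing $p$ by $i/j$ can only increase it. Hence $b(j,i)\le 1/\sqrt{\pi i}$ for all $j$.

A possible value of $(R_1,\ldots,R_r)$ with last term $u$ has probability $\binom{N-u}{n-r}/\binom Nn$. Its probability under $T$ is $p^r(1-p)^{u-r}$. The ratio is $b(N-u,n-r)/b(N,n)\le 4/\sqrt\pi<3$.

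The increment is a sum of $d$ geometric variables, each with mean $\lambda$ and variance $(1-p)\lambda^2$. It equals $u$ with probability $p\,b(u-1,d-1)\le p/\sqrt d$. ∎

The next lemma says that the values at a set of ranks determine $R_x$ to within about $\lambda\sqrt d$, and no more closely, where $d$ is the distance from $x$ to the set.

**LEMMA 2.** *Let $0\in Q\subseteq\{0,\ldots,r\}$ and $V=(R_k)_{k\in Q}$. Let $0<x<\max Q$, let $q$ be an element of $Q$ nearest to $x$, and let $d=|x-q|$. If $K\ge1$ and $d\ge K^6$, then for every function $\varphi$,*

$$\text{Prob}\{|R_x-R_q-\lambda(x-q)|>K\lambda\sqrt d\}\le 3/K^2, \tag{2-1}$$

$$\text{Prob}\{|R_x-\varphi(V)|\le \lambda\sqrt d/K^3\}\le 33/K^2. \tag{2-2}$$

**PROOF.** By Lemma 1, it suffices to prove the bounds $1/K^2$ and $11/K^2$ for $T$. The first is Chebyshev's inequality.

For the second, let $q'$ be the nearest element of $Q$ on the other side of $x$, at distance $d'\ge d$. Put $X=|T_x-T_q|$ and $X'=|T_x-T_{q'}|$. Condition on all increments outside the interval between $q$ and $q'$. Then $V$ is a function of $X+X'$. For each value of this sum, the event confines $X$ to at most $3\lambda\sqrt d/K^3$ integers.

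The sum has variance at most $2\lambda^2d'$. Except with probability $2/K^2$, it is therefore one of the at most $3K\lambda\sqrt{d'}$ integers within $K\lambda\sqrt{d'}$ of its mean. Each value of $(X,X')$ has probability at most $1/(\lambda^2\sqrt{dd'})$. The total is at most $2/K^2+9/K^2$. ∎

## 3. ALGORITHM E (NEIGHBOR METHOD)

Suppose that $i<k<j$, that $R_i$ and $R_j$ are known, and that no rank between $i$ and $j$ is known. Given all known values, the $j-i-1$ selected records between $R_i$ and $R_j$ form a uniform sample of the records there. We can interleave the selected and unselected records by giving them independent uniform labels and sorting. The $(k-i)$th smallest label of a selected record has a beta distribution, so we may set

$$X:=\text{Beta}(k-i,\,j-k),\qquad R_k:=R_i+(k-i)+\text{Binomial}(R_j-R_i-(j-i),\,X). \tag{3-1}$$

This rule appears in [16]. Both variates can be generated in constant average time, uniformly in their parameters, with real arithmetic and the standard library functions [4].

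**ALGORITHM E.** This method answers a request $k$. The ranks $0$ and $n+1$ are known from the start, and $\Delta=\lceil n/m\rceil$.

- **E1.** [First request only.] Generate and store $R_\Delta,R_{2\Delta},\ldots$ in increasing order, using (3-1). These ranks cut $[0,n+1]$ into at most $m+1$ *buckets*. Give each bucket a dynamic predecessor structure containing its two ends, with ranks stored as offsets from the left end.
- **E2.** [Find the neighbors.] Search the bucket of $k$. If $k$ is known, return $R_k$. Otherwise let $i<k<j$ be the adjacent known ranks.
- **E3.** [Generate.] Generate $R_k$ by (3-1), store it, insert $k$ in its bucket, and return $R_k$. ∎

**THEOREM 1.** *Algorithm E has error $0$ and cost $O(P(m,n,w))$. It can also be implemented with $O(m)$ words of memory and average running time $O(\lg\lg n)$ per request.*

**PROOF.** Every value is drawn from its conditional distribution given the earlier ones, so the error is $0$. Pătraşcu and Thorup [13] support insertion, predecessor, and successor on $O(m)$ keys of $\ell\le w$ bits in expected time

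$$O\big(1+\min\{B,\ A',\ A'/\lg(A'/\lg B)\}\big),\qquad A'=\lg(\ell/\lg w).$$

Here $\ell=O(\lg(n/m))$, so $A'$ is at most a constant times the second term in the minimum of (1-1). Also $A'=O(A)$, and the last expression is increasing in $A'$ up to a constant factor. The algorithm performs $O(m)$ such operations in all. For the second statement, keep all known ranks and their values in a single y-fast trie [20] with dynamic hashing. ∎

## 4. ALGORITHM F (TWIN METHOD)

We now use an arbitrary sampler, of cost $t$ and error $\varepsilon<1$, to search for predecessors. Suppose that two copies of the sampler have given the same answers at a set $Q$ of ranks and are otherwise independent. We ask both for $R_x$. By Lemma 2, their answers should differ by about $\lambda\sqrt d$, where $d$ is the distance from $x$ to $Q$. Their disagreement thus measures $d$, and a rough value of $d$ is enough to locate $x$ by hashing.

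Assume $m\ge8$, and put

$$\ell=\lfloor\log_2 n\rfloor-2,\qquad m'=\lfloor m/8\rfloor,\qquad \eta=1-\varepsilon,\qquad K=20/\eta.$$

We are given $m'$ keys from $\{1,\ldots,2^\ell\}$, and queries $x$ come from the same range. Let $Q$ consist of the keys and the sentinels $0$ and $2^\ell+1\le r$. The task is to find the consecutive elements $q^-,q^+$ of $Q$ with $q^-\le x<q^+$. To *request $Q$* means to request its nonzero elements in increasing order. This takes at most $m/2$ requests.

### 4.1 Warming Up

The cost $t$ is an average over $m$ requests, so the request that immediately follows $Q$ may be expensive. We therefore insert a *warm-up*, which is a sequence of fewer than $\lfloor m/2\rfloor$ requests from $\{1,\ldots,2^\ell\}$.

**LEMMA 3.** *There is a distribution on warm-ups such that, for every query $x$, a request for $x$ made after $Q$ and a random warm-up takes at most $3t$ probes on the average.*

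**PROOF.** Let $c(u,x)$ be the expected number of probes for $x$ after $Q$ and the warm-up $u$. Let $\mu$ be any distribution on queries, and follow $Q$ by $\lfloor m/2\rfloor\ge m/3$ independent requests drawn from $\mu$. One of these has expected cost at most $3t$. It is independent of the requests before it, so $\sum_x\mu(x)c(u,x)\le3t$ for some $u$. The minimax theorem, applied to the finite matrix $c$, gives the lemma. ∎

### 4.2 Making Twins

The *snapshot* of a run consists of the request count, together with the addresses and current contents of all memory words written and all table words read so far. Its *size* is the number of these words. A run can be continued from its snapshot with the correct distribution. A memory word missing from the snapshot has its initial contents. A missing table word is independent of the past and can be drawn afresh.

A pair of *twins* is made as follows. First draw a vector $v$ from the distribution of the sampler's answers to $Q$, with $v_0=0$. Then, twice and independently, draw a run on $Q$ and a random warm-up, conditioned on the answers to $Q$ being $v$. The twins are the two final snapshots. Each twin by itself is the snapshot of an ordinary, unconditioned run.

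**LEMMA 4.** *Let $x$ be at distance $d\ge K^6$ from $Q$. Continue both twins with the request $x$, using independent randomness, and let $Y,Y'$ be the answers. With probability at least $\eta^2/8$,*

$$\lambda\sqrt d/K^3<|Y-Y'|\le 2K\lambda\sqrt d. \tag{4-1}$$

**PROOF.** Let $f(v,y)=\text{Prob}\{V=v,\ R_x=y\}$ for a true sample. Let $g(v,y)$ be the corresponding probability for one twin, and let $g(v)=\sum_y g(v,y)$. Below, $v$ ranges over the vectors with $g(v)>0$. Since the error is $\varepsilon$, we have $\sum\min\{f,g\}\ge\eta$.

Let $q$ be an element of $Q$ nearest to $x$. Define $h(v,y)=\min\{f(v,y),g(v,y)\}$ if $|y-v_q-\lambda(x-q)|\le K\lambda\sqrt d$, and $h(v,y)=0$ otherwise. By (2-1), we have $\sum h\ge\eta-3/K^2\ge\eta/2$.

The triple $(v,y,y')$ occurs with probability $g(v,y)g(v,y')/g(v)$. This is at least the *weight* $h(v,y)h(v,y')/g(v)$. Every triple of positive weight satisfies the right-hand inequality of (4-1). By the Cauchy–Schwarz inequality, the total weight is

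$$\sum_v\frac{\big(\sum_y h(v,y)\big)^2}{g(v)}\ \ge\ \Big(\sum_{v,y}h(v,y)\Big)^2\ \ge\ \frac{\eta^2}4 .$$

Since $h\le f$ and $\sum_{y'}h(v,y')\le g(v)$, the triples that violate the left-hand inequality have weight at most

$$\sum_v\ \max_{y'}\sum_{|y-y'|\le\lambda\sqrt d/K^3}f(v,y).$$

This is the probability in (2-2) when $\varphi(v)$ is the maximizing $y'$, restricted to our range of $v$. It is at most $33/K^2<\eta^2/8$. ∎

### 4.3 From Distance to Predecessor

All dictionaries below use linear space and a constant number of probes per lookup [5]. For $0\le i\le\ell$, divide the nonnegative integers into aligned intervals of length $2^i$. For each interval that meets $Q$, a dictionary stores the smallest and largest elements of $Q$ in it, along with their neighbors in $Q$. This is essentially Willard's x-fast trie [20], and it occupies $O(m\ell)$ words.

To *test level $i$*, we look up the interval containing $x$ and the two intervals on each side of it. The test succeeds if it exhibits consecutive elements $q^-\le x<q^+$ of $Q$. A successful test always gives the correct answer.

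If $d=0$, level $0$ succeeds. If $2^i\le d<2^{i+1}$, level $i$ succeeds. In that case the nearest element of $Q$ lies one or two intervals away from the interval of $x$, and it is the extreme element of its interval on the side facing $x$.

### 4.4 The Search

Let $0<\delta<1$, and put

$$\tau=\lceil 200t/\eta^2\rceil,\qquad\theta=\eta^2/32,\qquad J=\lceil\ell/\theta^2\rceil.$$

The data structure consists of the dictionary of Section 4.3 and $J$ pairs of twins, which are chosen in the proof of Theorem 2. Each snapshot is stored in a dictionary. A pair in which either snapshot has size greater than $\tau m$ is replaced by a blank.

**ALGORITHM F.** This method finds the predecessor of $x$ or reports failure. It stops as soon as a test succeeds, and it never alters the data structure.

- **F1.** [Is $x$ close to $Q$?] Test all levels $i$ with $2^i\le K^6$.
- **F2.** [Choose twins.] Pick one of the $J$ pairs at random. If it is blank, go to Step F5.
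- **F3.** [Ask both.] Simulate the request $x$ on each twin, keeping any writes in scratch storage. If either needs more than $\tau$ probes, go to Step F5. Otherwise let $Y,Y'$ be the answers.
- **F4.** [Use the disagreement.] Set $\hat d:=(Y-Y')^2/\lambda^2$. Test all levels $i$ with $\hat d/(8K^2)\le2^i\le K^6\hat d$.
- **F5.** [Repeat?] If Step F2 has been executed fewer than $\theta^{-1}\ln(1/\delta)$ times, return to it. Otherwise report failure. ∎

## 5. ANALYSIS OF ALGORITHM F

We analyze Algorithm F in the usual cell-probe model for static data structures. Only the number of stored words and the number of words read by a query are counted. In particular, the conditioning that makes the twins need not be efficient.

**THEOREM 2.** *Suppose that $m\ge8$ and that there is a sampler of cost $t$ and error $\varepsilon<1$. Then every set of $m'$ keys of $\ell$ bits can be stored in $O(\ell tm)$ words so that Algorithm F makes $O(t)$ probes, never answers incorrectly, and fails on each query with probability at most $\delta$. The constants depend only on $\varepsilon$ and $\delta$.*

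**PROOF.** The space is $O(m\ell+J\tau m)=O(\ell tm)$. Steps F1 and F4 test $O(\log K)$ levels each, and Step F3 makes $O(\tau)$ probes. The sampler's initial memory does not depend on the keys, so it is known to the query algorithm. Hence the total is $O(t)$ probes.

Step F1 succeeds when $d<K^6$. Fix a query with $d\ge K^6$. If (4-1) holds, then $\hat d/(4K^2)\le d\le K^6\hat d$, and Step F4 tests the level with $2^i\le d<2^{i+1}$.

Consider a random pair of twins. Each snapshot has expected size at most $tm$, and by Lemma 3 each simulated request makes at most $3t$ probes on the average. By Markov's inequality, the pair is blank or is abandoned in Step F3 with probability at most $2(t+3t)/\tau\le\eta^2/25$. By Lemma 4, the pair therefore leads to success with probability at least $\eta^2/8-\eta^2/25>2\theta$.

Now draw $J$ independent pairs. The success probability of each, over the randomness of Step F3, is a random variable in $[0,1]$ with mean at least $2\theta$. By Hoeffding's inequality, the average of these $J$ variables is below $\theta$ with probability at most $e^{-2\theta^2J}<2^{-\ell}$. Thus some choice of pairs has average at least $\theta$ for all these queries at once. We store that choice. The failure probability is then at most $(1-\theta)^{\theta^{-1}\ln(1/\delta)}\le\delta$. ∎

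We need the following result, proved in [11] for deterministic queries and in [12] for randomized ones.

**PREDECESSOR BOUND (Pătraşcu and Thorup).** *Suppose that every set of $m'$ keys of $\ell\le w$ bits is represented in $S$ words of $w$ bits, and let $a=\lg(S/m')+\lg w$. A query algorithm that finds predecessors with a sufficiently small constant error probability must make*

$$\Omega\left(\min\left\{\log_w m',\ \ \lg\frac{\ell-\lg m'}{a},\ \ \frac{\lg(\ell/a)}{\lg\big(\frac{a}{\lg m'}\lg\frac\ell a\big)},\ \ \frac{\lg(\ell/a)}{\lg\big(\lg\frac\ell a\big/\lg\frac{\lg m'}a\big)}\right\}\right) \tag{5-1}$$

*probes in the worst case.*

**THEOREM 3.** *Let $N\ge2n$, $m\le n$, and $2^w>N+1$. For each fixed $\varepsilon<1$, every sampler with error $\varepsilon$ has cost $\Omega(P(m,n,w))$, however much memory it uses.*

**PROOF.** We may assume that $m$, $n/m$, and $w$ exceed a large constant, since otherwise $P=O(1)$. We may also assume $t\le w$, since $P=O(\lg w)$.

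Theorem 2 gives a predecessor structure with $O(t)$ probes and, after padding, $S=m'w^3$ words. We lengthen the words by a constant factor if this is needed to hold addresses. Then

$$a=\Theta(\lg w),\quad \ell=\Theta(\lg n),\quad\lg m'=\Theta(\lg m),\quad\ell-\lg m'=\Theta(\lg(n/m)).$$

Multiplying the argument of $\lg$ by a constant changes its value by at most a constant factor. So the first, second, and fourth terms of (5-1) agree, up to constant factors, with the three terms in the minimum of (1-1).

The third term of (5-1) is $\Theta(A/\lg(A/B))=\Omega(\min\{A,B\})$. Since the second term in (1-1) is at most $A$, this term does not lower the minimum by more than a constant factor. Together with $t\ge1$, this gives $t=\Omega(P)$. ∎

If $w=O(\log n)$ and $n^\gamma\le m\le n^{1-\gamma}$, then $A$, $\lg B$, and the second term in (1-1) are all $\Theta(\log\log n)$, and so is $P$. In general, the last term in (1-1) is bounded only when $A$ is, that is, when $n\le w^{O(1)}$. Hence $P$ is bounded exactly when $m$ or $n/m$ is at most $w^{O(1)}$.

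## 6. SAMPLING WITH LITTLE SPACE

Algorithm E stores every answer. With a seed table this is not necessary. A sampler can generate the middle rank by (3-1), descend into the half that contains $k$, and continue in this way, reading the random numbers for each rank from a fixed place in the table. This *bisection method* (cf. [3, 9, 15]) takes $O(\log n)$ steps and constant space. The next theorem shows that, in the range of Table I, memory gains at most a factor $O(\log\log n)$ over bisection until there is almost enough of it to store every answer.

**THEOREM 4.** *Let $N\ge2n$, $m\le n$, and $2^w>N+1$. A sampler with error $\varepsilon\le1/10$ whose memory has $s$ words, where $1\le s\le m/w^8$, has cost*
$$t=\Omega\big(\log(n/s)/\log w\big).$$

The idea is that nearby ranks receive nearby answers. The memory is too small to explain this, so nearby requests must read common table words. We show that this happens separately at each scale of distance.

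### 6.1 The Requests

We may assume that $w$ is large and that $t\le w/\log_2w$, since otherwise the theorem is trivial. The notation $o(1)$ refers to $w\to\infty$, uniformly in the other parameters. Put

$$b=w^7,\qquad G=sw^2,\qquad M=w^4.$$

Let $L$ be the largest integer with $Gb^L\le n/2$, so that $0\le L\le w$. For $0\le j\le L$, divide $U=\{1,\ldots,Gb^L\}$ into consecutive *$j$-blocks* of length $b^j$.

For $j<L$, a *$j$-group* is drawn as follows. Choose a uniform $(j+1)$-block. Within it, choose independently $w$ uniform points $z=(z_1,\ldots,z_w)$ and $M$ pairs $(x,y)$, where $x$ is uniform in the block and $y$ is uniform in the $j$-block of $x$. A *$j$-trial* $(z,x,y)$ is drawn in the same way with only one pair.

Draw $G$ independent $j$-groups for each $j<L$. The *first phase* requests both points of every pair in every group, which takes $2GLM\le2sw^7\le m/2$ requests. The *second phase* requests $\lfloor m/2\rfloor$ independent uniform points of $U$. Let $\sigma$ be the memory and request count just before a uniformly chosen request of the second phase. It has at most $2sw$ bits. Let $\omega$ be the seed table, and let $\rho$ be a sequence of random variates independent of everything else.

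To *evaluate* $x\in U$, serve the request $x$ from state $\sigma$, with table $\omega$, taking fresh variates from the start of $\rho$. The evaluation is *cut off* if it attempts more than $w$ table probes. Let $C(x)$ be the set of table addresses read. Let $\Phi(x)$ be the answer minus $\lambda x$, or $0$ after a cutoff.

If $x$ is uniform and independent of $(\sigma,\omega,\rho)$, its evaluation imitates a random request of the second phase. Hence $\mathbb E|C(x)|\le3t$, and a cutoff has probability at most $3t/w=o(1)$. For an independent $j$-trial, define

$$\kappa_j=\text{Prob}\{C(x)\cap C(y)\not\subseteq C(z_1)\cup\cdots\cup C(z_w)\}.$$

### 6.2 A Probe Serves Few Scales

**LEMMA 5.** $\sum_{j<L}\kappa_j\le6t$.

**PROOF.** Fix $\sigma,\omega,\rho$ and a table address $c$. For uniform $x\in U$, let $p_j$ be the fraction of points in the $j$-block of $x$ whose evaluations read $c$. In a $j$-trial, the probability that $x$ and $y$ read $c$ and no $z_i$ does is $\mathbb E[p_j^2(1-p_{j+1})^w]$.

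The conditional mean of $p_j$ given the $(j+1)$-block is $p_{j+1}$, and $p(1-p)^w\le1/w$ for $0\le p\le1$. Therefore

$$\mathbb E[p_j^2(1-p_{j+1})^w]\le \mathbb E(p_j-p_{j+1})^2+\mathbb E[p_{j+1}^2(1-p_{j+1})^w]\le \mathbb Ep_j^2-\mathbb Ep_{j+1}^2+\frac{\mathbb Ep_0}w.$$

Since $L\le w$, the sum over $j$ is at most $2\mathbb Ep_0=2\,\text{Prob}\{c\in C(x)\}$. Now sum over $c$ and average over $\sigma,\omega,\rho$. ∎

### 6.3 Every Scale Needs a Probe

**LEMMA 6.** *For each $j<L$, we have $\kappa_j\ge\frac12-4\varepsilon-o(1)$.*

**PROOF.** Put $D=\lambda\sqrt{wb^j}$. We construct a prediction of $\Phi(x)$ that is accurate when $\kappa_j$ is small. We then show that no such prediction can be accurate.

*Step 1: Making the table look independent of $\sigma$.* Draw $G$ further independent $j$-trials $e_1,\ldots,e_G$. Let $W_i$ be the string of table words read when the points of $e_i$ are evaluated in the order $z_1,\ldots,z_w,x,y$.

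Given $\sigma$, the probability of any table is at most $1/\text{Prob}\{\sigma\}$ times its uniform probability. Condition on $\sigma$, $\rho$, and the trials, and compare the distribution of $(W_1,\ldots,W_G)$ with the one it would have under a uniform table. The relative entropy is at most $\log_2(1/\text{Prob}\{\sigma\})$, whose mean is at most $2sw$.

By the chain rule, there is an index $i$ at which the mean conditional relative entropy of $W_i$ is at most $2sw/G=2/w$. Fix this $i$, and let

$$\Pi=(\sigma,\rho,e_1,\ldots,e_{i-1},W_1,\ldots,W_{i-1}).$$

Suppose we pretend that, given $\Pi$, the table words not recorded in $\Pi$ are independent and uniform. By Pinsker's inequality, this changes the probability of any event determined by $(\Pi,e_i,W_i)$ by $o(1)$.

*Step 2: The prediction.* Adopt this pretense and write $e_i=(z,x,y)$. Let $Z$ be the string of words read by $z_1,\ldots,z_w$. Condition on $\Pi$, $e_i$, and $Z$. Call a table word *free* if it is recorded in neither $\Pi$ nor $Z$. The free words are independent and uniform. Let $\pi=\pi(\Pi,z,Z,y)$ be the smallest median of $\Phi(y)$ over the free words.

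Let $\Phi'(y)$ be the value obtained for $y$ after redrawing the free words that $x$ read. It is independent of $\Phi(x)$ and has median $\pi$. Thus, whenever $|\Phi(x)-\pi|>D$, we have $|\Phi(x)-\Phi'(y)|>D$ with probability at least $1/2$. Moreover, $\Phi'(y)=\Phi(y)$ unless $x$ and $y$ read a common free word, and then the event defining $\kappa_j$ occurs. Averaging and dropping the pretense, we get

$$\text{Prob}\{|\Phi(x)-\pi|>D\}\le2\,\text{Prob}\{|\Phi(x)-\Phi(y)|>D\}+2\kappa_j+o(1). \tag{6-1}$$

*Step 3: Passing to the first phase.* The $j$-groups $\Gamma_1,\ldots,\Gamma_G$ are independent of one another and of $\omega$. Their mutual information with $(\sigma,\omega)$ therefore satisfies

$$\sum_gI(\Gamma_g;\sigma,\omega)\le I(\Gamma_1,\ldots,\Gamma_G;\sigma\mid\omega)\le2sw.$$

Form a trial $e^*$ from a uniformly chosen $j$-group and a uniformly chosen pair in it. By Pinsker's inequality, $(\sigma,\omega,e^*)$ is within total variation distance $o(1)$ of $(\sigma,\omega,e_i)$. Both are independent of $(\rho,e_1,\ldots,e_{i-1})$. So (6-1) remains true for $(z,x,y)=e^*$, with the same function $\pi$, and cutoffs still have probability $o(1)$. We use $e^*$ from now on.

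Let $\Psi(x)$ and $\Psi(y)$ be the answers given to this pair in the first phase, minus $\lambda x$ and $\lambda y$ respectively. The requests leading to $\sigma$, followed by $x$, form a sequence of at most $m$ requests in which $x$ is repeated. A true sample repeats its answer. Hence $\Phi(x)=\Psi(x)$ except with probability $\varepsilon+o(1)$, and the same holds for $y$.

Since $|x-y|<b^j$, Lemma 1 and Chebyshev's inequality give $\text{Prob}\{|\Psi(x)-\Psi(y)|>D\}\le\varepsilon+3/w$. Consequently,

$$\text{Prob}\{|\Phi(x)-\Phi(y)|>D\}\le3\varepsilon+o(1). \tag{6-2}$$

*Step 4: The first phase cannot be predicted.* Consider the $GM$ points $x$ of the pairs in the $j$-groups, and put $d=w^2b^j$. Call such a point *isolated* if it is at distance at least $d$ from $0$ and from all the others. A given point fails to be isolated with probability at most

$$\frac{2dM}{b^{j+1}}+\frac{2dGM}{Gb^L}+\frac d{Gb^L}\le\frac5w.$$

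Now fix $\rho$, the trials $e_1,\ldots,e_{i-1}$, and all the groups. The list of predictions $\pi$ for the $GM$ pairs is determined by $\sigma$, by $W_1,\ldots,W_{i-1}$, and by the strings $Z$ of the $G$ groups. Padded to full length, these contain at most $2sw+G(w+2)w^2+Gw^3\le GM$ bits. So the list belongs to a fixed family of at most $2^{GM}$ lists.

Fix one list and a set of $u$ isolated points. Reveal $T$ at these points in increasing order. By Lemma 1, each value $T_x-\lambda x$ falls within $D$ of its prediction with conditional probability at most $(2D+1)/(\lambda\sqrt d)\le3/\sqrt w$. Take $u=\lceil\beta GM\rceil$, where $\beta=3/\log_2(\sqrt w/3)=o(1)$. The probability that some list predicts $u$ isolated points to within $D$ is at most

$$2^{GM}\cdot2^{GM}\cdot(3/\sqrt w)^u\le2^{-GM}.$$

For the sampler's first-phase answers, the same event has probability at most $\varepsilon+3\cdot2^{-GM}$. Since the pair in $e^*$ is chosen uniformly,

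$$\text{Prob}\{|\Psi(x)-\pi|\le D\}\le\varepsilon+3\cdot2^{-GM}+\beta+5/w=\varepsilon+o(1).$$

By Step 3, the left side of (6-1) is therefore at least $1-2\varepsilon-o(1)$. With (6-2), this gives $1-2\varepsilon\le6\varepsilon+2\kappa_j+o(1)$. ∎

**PROOF OF THEOREM 4.** Lemmas 5 and 6 give $6t\ge L(1/10-o(1))$. We have $L=\lfloor\log(n/(2sw^2))/(7\log w)\rfloor$ and $t\ge1$, and the theorem follows. ∎

## 7. CONCLUSIONS AND FUTURE WORK

For $N\ge2n$, the constant cost per record of Algorithm D extends to $m\le n$ requests in arbitrary order exactly when $m$ or $n/m$ is polynomial in the word length. In all cases the optimum number of probes is given by (1-1). In the range of Table I, the time of Algorithm E is optimum up to a constant factor, and its space is optimum up to a polylogarithmic factor among samplers that fast.

The lower bounds use nothing about the sample beyond Lemma 1. That lemma also holds with $\lambda=1$ when $R_k=T_k$ is $k$ plus the position of a simple symmetric random walk after $k$ steps. Theorems 3 and 4 therefore apply to generating an $n$-step random walk on demand, provided that $2^w>2n+1$.

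Generating parts of a large random object on demand was studied by Goldreich, Goldwasser, and Nussboim [6]. Biswas, Rubinfeld, and Yodpinyanee [2] give generators with memory that run in polylogarithmic time. Refining between known neighbors, as in Algorithm E, is standard for Brownian paths (e.g., [7]). The lower bounds of Biswas, Pyne, and Rubinfeld [1] count accesses to an unknown input graph, which has no counterpart here. We know of no earlier superconstant lower bound for our problem when the sampler may use unlimited memory.

The earlier result closest to Theorem 4 is Viola's bound $\Omega(\log n/\log w)$ for sampling all prefix sums of $n$ random bits from a table of uniform words [18]. It is related to the bound of Pătraşcu and Viola for storing prefix sums [14]. Those results concern the entire vector of sums. Theorem 4 allows a memory that changes between requests, and it requires only that $m$ answers be approximately correct, where $m$ may be as small as $w^8$.

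Several of our devices are borrowed. Storing the words touched by a dynamic algorithm in a dictionary is described in [11]. The choice of $J$ fixed pairs follows Newman's argument [10]. Step 1 of Lemma 6 is a form of Unruh's presampling [17]. Comparing two conditionally independent copies is a familiar way to estimate a conditional variance; what appears to be new is its use to extract a search structure from a sampler.

Two questions remain. We have not treated dense samples with $n>N/2$, where we expect $N-n$ to take over the role of $n$ in (1-1). We also do not know how the cost falls as the memory grows from $m/w^8$ words to $m$ words.
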